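# LiNPaC: Hardness of Learning Probabilistic Decision Lists Using Noisy Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic decision list predicts a label with a probability set by the first rule that an example satisfies. Kearns and Schapire showed in 1990 how to learn such lists efficiently when the probabilities converge along the list, and left the general case open. We give a negative answer. Any polynomial-time learner, with any form of hypothesis, would solve $d$-dimensional learning parity with noise (LPN) in time $2^{O(d^{3/4}\log^{1/4}d)}$. We also prove an unconditional superpolynomial statistical query lower bound for lists whose only probabilities are $0$, $1/2$ and $1$. Our reduction reads noisy parities as noisy similar/dissimilar labels and reweights them until they follow a decision list.

**Keywords:** Decision lists, probabilistic concepts, pairwise comparisons, label noise, hardness of learning

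## 1. Introduction

A decision list is an ordered sequence of if-then rules. Decision lists are efficiently learnable under every input distribution (Rivest, 1987), even with uniform label noise (Kearns, 1998). In applications, however, some rules are more reliable than others. This leads to *probabilistic decision lists*, where each rule has its own probability of giving a positive label.

Polynomially many examples suffice to learn these lists (Yamanishi, 1992). Kearns and Schapire (1994) give a polynomial-time algorithm when the probabilities move monotonically closer to a known value $\omega$ along the list. They leave open whether this restriction can be removed. Aiello and Mihail (1991) treat the uniform input distribution. Region-dependent noise rates can also be handled when the partition into regions is known (Decatur, 1997; Ralaivola et al., 2006). In a probabilistic decision list, the partition is part of the unknown target.

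The lower bounds we know of do not answer the question, for the following reasons. (a) Hardness of agnostic learning (Kearns et al., 1994; Daniely and Vardi, 2021) and of learning with Massart noise (Chen et al., 2020; Diakonikolas et al., 2022) lets the noise rate vary from point to point. (b) Hardness for juntas and decision trees (Vardi, 2026) concerns classes that are hard even without noise. (c) The closest result is a statistical query (SQ) bound for three classes under class-conditional noise (Diakonikolas et al., 2025), but it uses general linear classifiers.

Our construction can be described in terms of noisy similar/dissimilar (SD) labels. An SD label says whether an example and its partner are in the same class. Building on Ghosh et al. (2015) and Shimada et al. (2021), Maheshwara and Manwani (2022) use two observations. First, for a symmetric loss, the noisy SD risk is an affine function of the clean pointwise risk. Second, reweighting the observed labels can undo a distortion caused by noise. They use these facts to build a robust learner. A similar affine relation and a reweighting step appear in our reduction, which we call *LiNPaC* (**Li**sts from **N**oisy **Pa**irwise **C**omparisons).

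#### Our Contributions:

1. We prove, to our knowledge, the first superpolynomial lower bounds for learning probabilistic decision lists with unrestricted hypotheses. Here $n$ is the number of variables and $\epsilon$ is the excess risk.
   - **All algorithms:** A $\mathrm{poly}(n,1/\epsilon)$-time learner solves constant-noise LPN in time $2^{O(d^{3/4}\log^{1/4}d)}$ (Theorem 4). The best running time we know of is $2^{O(d/\log d)}$ (Blum et al., 2003).
   - **SQ algorithms:** Without any assumption, excess risk $1/n$ requires SQ complexity $n^{\Omega(\sqrt{\log n/\log\log n})}$ (Theorem 5).
2. The hard lists lie just outside the known easy cases. In Theorem 4, the probabilities move monotonically *away* from $1/2$, which reverses the condition of Kearns and Schapire. In Theorem 5, there are three distinct probabilities, whereas two can be handled efficiently.

## 2. Learning Probabilistic Decision Lists

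A probabilistic decision list on $\{0,1\}^n$ is a sequence $(f_1,r_1),\dots,(f_p,r_p)$. Each $r_j$ lies in $[0,1]$, the tests $f_1,\dots,f_{p-1}$ are literals, and $f_p\equiv1$. An input $x$ is drawn from an arbitrary unknown distribution $D$. Its label $y\in\{+1,-1\}$ is positive with probability $r_j$, where $j$ is the first index with $f_j(x)=1$. We describe the list by its mean function $\mu(x)=\mathbb E[y\mid x]=2r_j-1$.

### 2.1 Learning Criterion

A classifier $h$ has risk $\Pr(h(x)\ne y)=(1-\mathbb E_D[h\mu])/2$. So its excess risk is at most $\epsilon$ exactly when

$$\mathbb E_D[h\mu]\ \ge\ \mathbb E_D|\mu|-2\epsilon. \tag{1}$$

A *learner* receives independent examples and returns such an $h$ with probability at least $2/3$. The form of $h$ is unrestricted. The running time $T$ also bounds the number of examples and the time to evaluate $h$.

Kearns and Schapire also consider the stronger goal of estimating $\mu$. The sign of an estimate $\hat\mu$ has excess risk at most $\mathbb E_D|\hat\mu-\mu|$. Thus, our lower bounds cover both goals.

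### 2.2 Noisy Parities

Fix a rational noise rate $\eta\in(0,1/2)$ and put $\beta=1-2\eta$. Constants below may depend on $\eta$. An LPN oracle returns pairs $(a,o)$ with $a$ uniform in $\mathbb F_2^d$. There are two cases.

1. **Structured case:** $o=(-1)^{\langle a,s\rangle}e$. The secret $s$ is uniform and fixed, and $e$ is a fresh sign with mean $\beta$.
2. **Null case:** $o$ is a fresh uniform sign.

An algorithm *solves LPN* if its acceptance probabilities in the two cases differ by at least $1/2$. It may draw as many samples as its time allows. The dimension can be increased by appending secret bits of our own.

Let $d=kb$, let $\mathbb F$ be the field with $2^b$ elements, and put $\psi(t)=(-1)^{\mathrm{Tr}(t)}$. The trace form is nondegenerate. So we may write a structured sample as $(a,\psi(\langle a,s\rangle)e)$ with $a,s$ uniform in $\mathbb F^k$.

## 3. Hardness for All Algorithms

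### 3.1 Why Is This Harder Than an Agnostic Lower Bound?

An agnostic reduction only needs labels that correlate with some list. Here, the label probability must be *constant* on the region of each rule, and the reduction does not know these regions.

We therefore generate two kinds of examples. The first kind carries all the correlation with the label. The second kind has fair random labels and dilutes the first by the right amount at each point. Both are made from noisy SD labels.

### 3.2 A List Without Local Correlations

Let $K=12k^2$, $q=2L$, $\mathcal U=\{0,\dots,q-1\}^K$ and $Q=|\mathcal U|$. Put

$$m(u)=\max_i u_i,\qquad v_j=(-1)^j\,2^{-\lfloor j/2\rfloor}.$$

For functions on $\mathcal U$, write $\langle W,g\rangle=\sum_uW(u)g(u)$ and $\|W\|_1=\sum_u|W(u)|$. We call $g$ *local* if it depends on at most $k$ coordinates.

The next theorem is a dual form of the argument of Beigel (1994) for ODD-MAX-BIT, which Podolskii and Proskurin (2022) extend to Hamming balls. The additional property we need is that the weight $\rho$ is bounded above and below at every point.

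**Theorem 1.** *There are rational-valued functions $\rho:\mathcal U\to[1,5Q]$ and $H:\mathcal U\to\mathbb R$, computable in time $\mathrm{poly}(Q)$, such that:*

*(a) $\langle H,g\rangle=0$ for every local $g$;*

*(b) $|H(u)-\rho(u)v_{m(u)}|\le4Q2^{-L}$ for every $u$;*

*(c) $\|H\|_1\le5Q$.*

**Proof.** Markov's polynomial inequality states that $\sup_{[0,1]}|p'|\le2k^2\sup_{[0,1]}|p|$ when $\deg p\le k$. Let $\theta_i=i/(4k^2)$ for $0\le i\le4k^2$. Every point of $[0,1]$ is within $1/(8k^2)$ of this grid. Hence $\sup|p|\le\frac43\max_i|p(\theta_i)|$, and so $|p'(0)|\le3k^2\max_i|p(\theta_i)|$. By linear programming duality, we can compute rationals $\lambda_i$ in time $\mathrm{poly}(k)$ with

$$p'(0)=\sum_i\lambda_i\,p(\theta_i)\ \text{ whenever }\deg p\le k,\qquad \sum_i|\lambda_i|\le3k^2.$$

Regard $W:\mathcal U\to\mathbb R$ as a signed measure. Let $A_jW$ be its image when one uniformly chosen coordinate is overwritten by $j$. Let $N_{j,\theta}W$ be its image when each coordinate is independently overwritten by $j$ with probability $\theta$. Neither operation increases $\|W\|_1$. Put $B_j=-K^{-1}\sum_i\lambda_iN_{j,\theta_i}$.

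Write $W\equiv W'$ if $\langle W-W',g\rangle=0$ for all local $g$. For local $g$, the function $p(\theta)=\langle N_{j,\theta}W,g\rangle$ is a polynomial of degree at most $k$, and $p'(0)=K\langle A_jW-W,g\rangle$. Thus,

$$W-A_jW\equiv B_jW,\qquad \|B_jW\|_1\le\tfrac14\|W\|_1. \tag{2}$$

Let $U_t(u)=v_{m(u)}$ if $m(u)\in\{2t,2t+1\}$, and let $U_t(u)=0$ otherwise. Start with $W_{-1}=0$. For $t=0,\dots,L-1$, split $W_{t-1}=W^+-W^-$ into its positive and negative parts, and define

$$S_t=U_t+A_{2t}W^--A_{2t+1}W^+,\qquad W_t=U_t+B_{2t+1}W^+-B_{2t}W^-.$$

By (2), $W_{t-1}+S_t\equiv W_t$ and $\|W_t\|_1\le Q2^{-t}+\frac14\|W_{t-1}\|_1$. Induction gives $\|W_t\|_1\le2Q2^{-t}$, and shows that $W_t$ is supported on $\{m\le2t+1\}$.

It follows that $A_{2t}W^-$ is nonnegative and supported on $\{m=2t\}$, where $v_m>0$. Similarly, $-A_{2t+1}W^+$ is nonpositive and supported on $\{m=2t+1\}$, where $v_m<0$. So $S_t$ vanishes outside these two sets. On them, it has the sign of $v_m$ and satisfies

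$$2^{-t}\le|S_t(u)|\le2^{-t}+\|W_{t-1}\|_1\le5Q\,2^{-t}.$$

Put $S=\sum_tS_t$, $\rho(u)=S(u)/v_{m(u)}$ and $H=S-W_{L-1}$. Then $1\le\rho\le5Q$. Telescoping gives $S\equiv W_{L-1}$, which is (a). The bound on $\|W_{L-1}\|_1$ gives (b). Also, $\|H\|_1\le\sum_t\|U_t\|_1+\sum_t\|W_t\|_1\le Q+4Q$, which is (c). Finally, there are $L\le Q$ steps, and each adds only $\mathrm{poly}(k)$ bits to a common denominator. ∎

Thus, after reweighting by $\rho$, the list $v_{m(u)}$ is almost uncorrelated with every local function. The error decays exponentially in $L$, while the range of $\rho$ grows only polynomially in $L$ for fixed $k$.

### 3.3 Noisy SD Labels from Noisy Parities

From now on, $d=kb$ is sufficiently large and $b\ge5\log_2d$. We take $\ell=\lceil4\log_2d\rceil$ and $q=2^\ell$. Then $L\ge d^4/2$ and $Q=2^{12k^2\ell}$.

An input is a vector $x\in\mathbb F^{K+M}$. It has $K$ *main blocks* and $M$ *partner blocks*. We will always have $M=O(k^3\log d)$, so $K+M\le2^b/100$.

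We give each block a share of the secret, as in Shamir (1979). Choose distinct $\xi_i\in\mathbb F$, and put $g_i=(1,\xi_i,\dots,\xi_i^{k-1})$ and $s_i=\langle g_i,s\rangle$. Any $k$ of the $g_i$ form a basis of $\mathbb F^k$. Fix $\zeta_1,\dots,\zeta_\ell\in\mathbb F$ that are linearly independent over $\mathbb F_2$. The *hidden values* of $x$ are

$$u_i=\big(\mathrm{Tr}(\zeta_rx_is_i)\big)_{r\le\ell}\ \text{ for a main block},\qquad z_i=\psi(x_is_i)\ \text{ for a partner block}.$$

We identify $\mathbb F_2^\ell$ with $\{0,\dots,q-1\}$ by binary expansion, so $u\in\mathcal U$. We call $s$ *good* if all its shares are nonzero. This has probability at least $0.99$. For good $s$ and uniform $x$, the pair $(u,z)$ is uniform.

Let $\mathcal P$ be the set of inputs whose partner values are all $+1$. Encode $x$ by the Boolean variables $\mathbb I[x_i=a]$, one for each block $i$ and each $a\in\mathbb F$. Pad with zeros to get $n=4^b$ variables. For any $\varphi:\{0,\dots,q-1\}\to[-1,1]$, the function

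$$\mathbb I[x\in\mathcal P]\;\varphi(m(u)) \tag{3}$$

is the mean function of a probabilistic decision list. The list first tests all variables that force some $z_i=-1$, and gives them mean $0$. Then, for $j=q-1,\dots,0$, it tests all variables that force some $u_i=j$, and gives them mean $\varphi(j)$.

For $c\in\mathcal U$, let $\chi_c(u)=(-1)^{\sum_{i,r}c_{i,r}u_{i,r}}$. For a set $G$ of partner blocks, let $z_G=\prod_{i\in G}z_i$. We view $\chi_c(u)$ as the class of the main part and $z_G$ as the class of its partner. The SD label of the *comparison* $(c,G)$ is

$$\tau_{c,G}(x)=\chi_c(u)\,z_G=\psi\Big(\sum_i\alpha_ix_is_i\Big). \tag{4}$$

Here $\alpha_i=\sum_rc_{i,r}\zeta_r$ for a main block, and $\alpha_i=\mathbb I[i\in G]$ for a partner block. The *support* of the comparison is $\{i:\alpha_i\ne0\}=\{i:c_i\neq0\}\cup G$.

**Theorem 2.** *Consider comparisons $(c^1,G_1),\dots,(c^t,G_t)$. Suppose each support contains $k$ blocks that lie in none of the other supports. From $t$ LPN samples, we can generate $(x,\tilde\tau_1,\dots,\tilde\tau_t)$ in polynomial time, with $x$ uniform. In the structured case, $\tilde\tau_j=\tau_{c^j,G_j}(x)e_j$, where the $e_j$ are independent signs of mean $\beta$ that are independent of $x$. In the null case, the $\tilde\tau_j$ are uniform and independent of $x$.*

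**Proof.** Let $\alpha^j$ be the coefficient vector in (4) for comparison $j$. Consider the linear map

$$x\mapsto\Big(\sum_i\alpha^j_ix_ig_i\Big)_{j\le t}\in(\mathbb F^k)^t,$$

which does not depend on $s$. The $k$ private blocks of comparison $j$ can set component $j$ to any value without affecting the others. So the map is onto.

Given samples $(a_j,o_j)$, choose $x$ uniformly among the preimages of $(a_1,\dots,a_t)$, and put $\tilde\tau_j=o_j$. All fibres have the same size, so $x$ is uniform. Also, $\langle a_j,s\rangle=\sum_i\alpha_i^jx_is_i$. Both claims now follow from (4) and the definition of the oracle. ∎

Suppose $G$ is random, and let $\pi_\pm$ be the probability that $z_G=\pm1$ for a given $x$. A noisy SD label then has conditional mean $\beta(\pi_+-\pi_-)\chi_c(u)$. This resembles the affine relation between pairwise and pointwise risks. For uniform $G$, the partner is always positive on $\mathcal P$ and is balanced elsewhere:

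$$\pi_+-\pi_-=\mathbb E_G[z_G]=\mathbb I[x\in\mathcal P]. \tag{5}$$

So we can confine the label signal to $\mathcal P$ without being able to recognize $\mathcal P$.

### 3.4 Generating Examples by Reweighting

Let $J$ be the least integer with $\Gamma:=(1+\beta)^J\ge10Q^2$. Then $J=O(k^2\log d)$. Take $M=kJ$, and divide the partner blocks into disjoint groups $G_1,\dots,G_J$ of size $k$.

Let $\hat H(c)=\langle H,\chi_c\rangle/Q$, so that $H=\sum_c\hat H(c)\chi_c$. By Theorem 1, $|\hat H(c)|\le5$, and $\hat H(c)=0$ unless $c$ has more than $k$ nonzero coordinates. Put $f=2\rho-1$, which takes values in $[1,10Q]$. Define

$$C(w)=\frac1{10Q}\Big(f(w)-\frac{\sum_uf(u)}{\Gamma-1+Q}\Big),\qquad \kappa=\frac{(\Gamma-1)2^{-J}}{10Q^2}.$$

Since $\sum_uf(u)\le10Q^2\le\Gamma\le2^J$, we have $C(w)\in[0,1]$ and $\kappa\in[2^{-J-1},1]$. Substitution gives

$$\sum_wC(w)+(\Gamma-1)C(u)=\frac{\Gamma-1}{10Q}f(u). \tag{6}$$

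> **Algorithm 1: LiNPaC**
>
> **Input:** An LPN oracle.
>
> Repeat independent trials until one accepts. A fair coin chooses the type of each trial.
>
> **Signal trial.**
> 1. Draw a uniform $c\in\mathcal U$ and a uniform subset $G$ of the partner blocks.
> 2. If $\hat H(c)=0$, draw $x$ and $y$ uniformly. Otherwise, get $(x,\tilde\tau)$ for $(c,G)$ from Theorem 2, and draw a sign $y$ with mean $\tilde\tau\hat H(c)/5$.
> 3. Accept with probability $\kappa$.
>
> **Dilution trial.**
> 1. Draw $w,c^1,\dots,c^J\in\mathcal U$ independently and uniformly.
> 2. Get $(x,\tilde\tau_1,\dots,\tilde\tau_J)$ for the comparisons $(c^j,G_j)$ from Theorem 2. Draw a uniform sign $y$.
> 3. If $\tilde\tau_j=\chi_{c^j}(w)$ for every $j$, accept with probability $C(w)$. Otherwise, reject.
>
> **Output:** The pair $(x,y)$ from the accepting trial.

Define

$$\gamma=\frac{\beta}{10Q},\qquad \epsilon=\frac{\beta\,2^{-M-J}}{160\,Q^2},\qquad \mu_s(x)=\mathbb I[x\in\mathcal P]\,\gamma\,v_{m(u)}.$$

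By (3), $\mu_s$ is a probabilistic decision list.

**Theorem 3.** *Algorithm 1 uses at most $2^{J+2}$ trials in expectation. Its output satisfies the following.*

*(a) In the null case, $\mathbb E[y\mid x]=0$ for every $x$.*

*(b) In the structured case, $|\mathbb E[y\mid x]-\mu_s(x)|\le2^{-L}$ for every $x$.*

*(c) In the structured case with good $s$, the distribution $D_s$ of $x$ satisfies $\mathbb E_{D_s}|\mu_s|\ge8\epsilon$.*

**Proof.** A trial accepts with probability at least $\kappa/2$, which bounds the number of trials. By Theorem 2, $x$ is uniform given the trial type and the choices in step 1. So, before acceptance, $x$ is independent of all these choices.

In the null case, $\tilde\tau$ is a uniform sign independent of $(x,c,G)$. The acceptance of a signal trial is an independent coin, and a dilution trial has a fair label. This proves (a).

Now consider the structured case. In a signal trial, $\mathbb E[y\mid x,c,G]=\beta\hat H(c)\chi_c(u)z_G/5$. Averaging over $c$ and $G$ with (5) gives

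$$\mathbb E[y\mid x,\text{ signal trial}]=2\gamma\,H(u)\,\mathbb I[x\in\mathcal P]. \tag{7}$$

Hence the output label has mean $0=\mu_s(x)$ whenever $x\notin\mathcal P$.

Fix $x\in\mathcal P$ and consider a dilution trial. Every partner is positive, so $\tilde\tau_j=\chi_{c^j}(u)e_j$. Given $x$ and $w$, the $J$ tests in step 3 are independent. Each one passes with probability

$$\tfrac12\big(1+\beta\,\mathbb E_c[\chi_c(u)\chi_c(w)]\big)=\tfrac12\big(1+\beta\,\mathbb I[u=w]\big).$$

Averaging over $w$ and using (6), the trial accepts with probability

$$\frac{2^{-J}}Q\Big(\sum_wC(w)+(\Gamma-1)C(u)\Big)=\kappa f(u).$$

Over both trial types, $x$ is therefore accepted with probability $\frac12\kappa(1+f(u))=\kappa\rho(u)$. By (7), the output label has conditional mean

$$\frac{(\kappa/2)\cdot2\gamma H(u)}{\kappa\rho(u)}=\gamma\,\frac{H(u)}{\rho(u)}.$$

By Theorem 1(b) and $\rho\ge1$, this is within $4\gamma Q2^{-L}\le2^{-L}$ of $\gamma v_{m(u)}$. This proves (b).

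For good $s$, the event $\{x\in\mathcal P,\ u=0\}$ has probability $2^{-M}/Q$ in a trial. Its points are accepted with probability at least $\kappa$, so its probability under $D_s$ is at least $\kappa2^{-M}/Q$. On this event, $\mu_s=\gamma$. Thus, $\mathbb E_{D_s}|\mu_s|\ge\gamma\kappa2^{-M}/Q\ge8\epsilon$. ∎

The noise makes the acceptance probability an affine function of the weight $C(u)$. Equation (6) cancels the constant term, so the dilution is exact.

### 3.5 The Lower Bound

**Theorem 4.** *Let $d=kb$ be sufficiently large, with $b\ge5\log_2d$. Let $n=4^b$, and let $\epsilon=2^{-O(k^3\log d)}$ be as above. If probabilistic decision lists on $n$ variables can be learned to excess risk $\epsilon$ in time $T$, then $d$-dimensional LPN can be solved in time $\mathrm{poly}(T,n,1/\epsilon)$.*

*In particular, a $\mathrm{poly}(n,1/\epsilon)$-time learner solves LPN in time $2^{O(d^{3/4}\log^{1/4}d)}$.*

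**Proof.** If $T>2^d$, exhaustive search over secrets suffices. So assume $T\le2^d$.

Run the learner for $T$ steps on examples from Algorithm 1, and let $h$ be its output. Whenever the learner or $h$ fails to return a valid answer in time, use the prediction $+1$. With $O(\epsilon^{-2})$ fresh examples, estimate $\mathbb E[yh(x)]$ to within $\epsilon$ with probability $0.99$. Accept if the estimate exceeds $2\epsilon$.

In the null case, $\mathbb E[yh(x)]=0$ by Theorem 3(a). So we accept with probability at most $0.01$.

In the structured case, $s$ is good with probability at least $0.99$. By Theorem 3(b), the training set is within total variation distance $T2^{-L}\le0.01$ of a sample from the list $\mu_s$ under $D_s$. So, with probability at least $2/3-0.02$, the secret is good and $h$ satisfies (1). Then Theorem 3 gives

$$\mathbb E[yh(x)]\ge8\epsilon-2\epsilon-2^{-L}\ge5\epsilon.$$

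The last step uses $L\ge d^4/2$ and $\log(1/\epsilon)=O(d^3\log d)$. Thus, we accept with probability at least $2/3-0.03$.

Both $Q$ and $2^J$ are at most $1/\epsilon$, so the expected running time is $\mathrm{poly}(T,n,1/\epsilon)$. We stop and reject after $100$ times this bound. This costs at most $0.01$, and the gap between the two cases remains above $1/2$.

For the last claim, take $k=\lceil(d/\log d)^{1/4}\rceil$ and $b=\lceil d/k\rceil$, and pad the dimension to $kb$. Both $\log n$ and $\log(1/\epsilon)$ are then $O(d^{3/4}\log^{1/4}d)$. ∎

Thus, the answer to the question of Kearns and Schapire is negative if LPN needs time $2^{d^{\alpha}}$ for some $\alpha>3/4$. Some assumption is unavoidable here, because $\mathsf P=\mathsf{NP}$ would make empirical risk minimization efficient.

## 4. Hardness for SQ Algorithms with Three Probabilities

An SQ learner (Kearns, 1998) submits functions $\phi(x,y)\in[-1,1]$. For each one, it receives $\mathbb E[\phi]$ up to an adversarial error of at most $\delta$. It must satisfy (1) with probability at least $2/3$.

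Here we do not need to sample the hard distribution, so one group of partner blocks is enough. Like Diakonikolas et al. (2025), we use a region with uninformative labels to disguise the input distribution. The last step is the orthogonality argument of Blum et al. (1994).

**Theorem 5.** *Let $d=kb$ be sufficiently large, with $b\ge240k\ell$. Let $n=4^b$ and $\epsilon=2^{-k}/(20Q^2)=2^{-O(k^2\log d)}$. Suppose an SQ learner uses $T$ queries of tolerance $\delta$ and achieves excess risk $\epsilon$ for all lists on $n$ variables with probabilities in $\{0,\frac12,1\}$. Then $T/\delta\ge n^{k/6}$.*

*In particular, excess risk $1/n$ requires $T/\delta\ge n^{\Omega(\sqrt{\log n/\log\log n})}$.*

**Proof.** Use Section 3.3 with $M=k$, and let $G_0$ be the set of all partner blocks. Put $\sigma(u)=\rho(u)v_{m(u)}/(5Q)\in[-1,1]$. Let $\mathbb E_0$ denote expectation under uniform $(x,y)$. For every secret $s$, define

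$$p_s(x,y)=1+z_{G_0}\big(|\sigma(u)|-1\big)+y\,\mathbb I[x\in\mathcal P]\,\sigma(u).$$

On $\mathcal P$, this equals $|\sigma|+y\sigma\ge0$. Outside $\mathcal P$, it is nonnegative and does not depend on $y$. For good $s$, we have $\mathbb E_0[p_s]=1$, so $p_s$ is a density.

Under this density, the label equals $(-1)^{m(u)}$ on $\mathcal P$ and is fair elsewhere. By (3), this is a list with probabilities in $\{0,\frac12,1\}$. The point $u=0$ alone gives

$$\mathbb E|\mu|=\Pr(\mathcal P)\ge2^{-k}/(5Q^2)=4\epsilon.$$

Next, replace $\sigma$ by $H/(5Q)$ in the last term of $p_s$. This changes $p_s$ by at most $2^{-L}$ at each point. After the change, $p_s-1$ becomes

$$\sum_c\widehat{(|\sigma|-1)}(c)\,\tau_{c,G_0}(x)\;+\;\sum_{c,G}\frac{2^{-k}\hat H(c)}{5Q}\,y\,\tau_{c,G}(x).$$

The coefficients do not depend on $s$, and their absolute values sum to at most $Q+1$. Every comparison with a nonzero coefficient has at least $k$ blocks in its support.

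Fix one such comparison. By (4), it is the character of $x$ indexed by $(\alpha_is_i)_i$. This vector determines $k$ shares, and hence determines $s$. So the $2^d$ secrets give orthonormal functions, with or without the factor $y$. By Bessel's inequality, their absolute correlation with a fixed query $\phi$ averages at most $2^{-d/2}$. Writing $\Delta_s(\phi)=\mathbb E_0[\phi\,(p_s-1)]$, we get

$$\mathbb E_s|\Delta_s(\phi)|\le(Q+1)2^{-d/2}+2^{-L}\le3Q\,2^{-d/2}. \tag{8}$$

Let the oracle answer $\mathbb E_0[\phi]$ whenever this is within tolerance. Fix the learner's random bits, and consider the run in which every answer is $\mathbb E_0[\phi]$. Its queries and its output $h$ do not depend on $s$.

For a good $s$, the learner can succeed in only two ways. Either one of these queries has $|\Delta_s|>\delta$, or $h$ satisfies (1), which forces $\Delta_s(yh)\ge2\epsilon$. By (8) and Markov's inequality,

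$$\tfrac23\cdot0.99\ \le\ 3Q\,2^{-d/2}\Big(\frac T\delta+\frac1{2\epsilon}\Big).$$

The condition on $b$ gives $Q\le2^{d/20}$ and $1/\epsilon\le2^{d/5}$. Hence $T/\delta\ge2^{d/3}=n^{k/6}$.

For the last claim, take $k=\lfloor c_0\sqrt{b/\log b}\rfloor$ with a small constant $c_0>0$. For large $b$, we have $b\ge240k\ell$ and $\epsilon\ge1/n$. Other values of $n$ follow by padding. ∎

For constant $k$, the accuracy in Theorem 5 is $\epsilon=(\log n)^{-O(k^2)}$. So every fixed polynomial SQ bound already fails at some inverse polylogarithmic accuracy.

## 5. Analysis of Various Families of Lists

1. The table compares our results with the known distribution-free algorithms. For the second row, note that $\mu_s$ lists the means $0,\gamma v_{q-1},\dots,\gamma v_0$ in this order.

   | Probabilities $r_j$ | Complexity | Source |
   |---|---|---|
   | Distance from $1/2$ is nonincreasing | Polynomial | Kearns and Schapire (1994) |
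   | Distance from $1/2$ is nondecreasing | Superpolynomial, under the LPN assumption | Theorem 4 |
   | Two distinct values (class-conditional noise) | Polynomial | Kearns (1998); Ralaivola et al. (2006) |
   | Values in $\{0,1/2,1\}$ | Superpolynomial for SQ learners | Theorem 5 |

2. Suppose LPN needs time $2^{d^{1-o(1)}}$. Then Theorem 4 also rules out time $\exp(O(\log^a(n/\epsilon)))$ for every $a<4/3$. With $k=\lceil d^{1/(4a)}\rceil$, it rules out time $\mathrm{poly}(n)\exp(O(\log^a(1/\epsilon)))$ for every constant $a\ge1$.

## 6. Conclusion

We showed that probabilistic decision lists are not learnable in polynomial time unless LPN has a $2^{O(d^{3/4}\log^{1/4}d)}$-time algorithm. For SQ learners, hardness is unconditional and needs only three probabilities. The reduction rests on the averaging identity (5), followed by an exact reweighting. Both lower bounds use an accuracy that shrinks with $n$. We do not determine whether constant accuracy is achievable in polynomial time, or whether a quasi-polynomial learner exists.
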